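\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}

\title{A Short Proof of the Sharp Even-Moment Bounds\\ for Sums of Bounded $k$-wise Independent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skorski determined, up to absolute constants, how large the $d$-th norm of a sum of $n$ bounded, centered, $k$-wise independent variables can be under a variance constraint, for even $d\le k$. We give a self-contained proof of about one page, with explicit constants. The upper bound comes from the mean value theorem and the lower bound from the AM--GM inequality. We also correct one branch of the formula in the range $d>2n$, which arises only if $k>n$ is allowed.
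\end{abstract}

\section{Introduction}

\subsection{Motivation}

Hash functions and pseudorandom generators often produce variables that are only \emph{$k$-wise independent}: every subfamily of at most $k$ of them is independent. Concentration of their sum is usually proved by bounding an even moment of order at most $k$, as in Schmidt, Siegel and Srinivasan~\cite{SSS} and Bellare and Rompel~\cite{BR}.

For bounded summands with a given total variance, Skorski~\cite{Sko22} found the optimal order of these moments. His proof symmetrizes the summands, expands the moment, and identifies the extremal law through Maclaurin's inequality. It then estimates multinomial coefficients by Stirling's formula and locates the largest term. This suggests a question.
\begin{framed}
\begin{quote}
Can the sharp bounds, both upper and lower, be proved without counting the terms of the moment expansion?
\end{quote}
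\end{framed}

\subsection{Our Contribution}

We show that they can. For bounded summands and even moments:
\begin{itemize}
\item one inequality, which bounds the norm of the sum in terms of itself, gives all the nontrivial upper bounds;
\item one inequality, obtained by splitting the sum into blocks, gives all the lower bounds;
\item the constants are explicit, namely $4$ and $1/8$.
\end{itemize}
We write $\|Z\|_d=(\E|Z|^d)^{1/d}$, $\V[Z]$ for the variance, and $t^+=\max(t,0)$. Logarithms are natural.

\subsubsection{The Sharp Bounds}

\begin{theorem}[Main theorem of~\cite{Sko22}, with constants and corrected for $d>2n$]\label{thm:main}
Let $n\ge1$ and $0<\sigma^2\le1$, and let $d$ be an even integer with $2\le d\le k$. Put $v=n\sigma^2$, $L=\log(d/v)$ and
\begin{equation}\label{eq:M}
M=M(n,\sigma^2,d)=
\left\{
\begin{array}{lll}
\sqrt{dv} & \text{if } L<2 \text{ and } d\le 2n, & \textup{(i)}\\[2pt]
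d/L & \text{if } \max(d/n,2)\le L\le d, & \textup{(ii)}\\[2pt]
v^{1/d} & \text{if } L>d, & \textup{(iii)}\\[2pt]
n & \text{if } L<d/n \text{ and } d>2n. & \textup{(iv)}
\end{array}
\right.
\end{equation}
If $X_1,\dots,X_n$ are $k$-wise independent, $|X_i-\E X_i|\le1$ and $\sum_i\V[X_i]\le v$, then $S=\sum_iX_i$ satisfies
\[
\|S-\E S\|_d\le 4M.
\]
Independent variables with the law
\begin{equation}\label{eq:law}
\Pr[X_i=1]=\Pr[X_i=-1]=\sigma^2/2,\qquad \Pr[X_i=0]=1-\sigma^2
\end{equation}
meet these hypotheses, and for them $\|S-\E S\|_d\ge M/8$.
\end{theorem}

\begin{remark}[The extremal law]
The condition $\sigma^2\le1$ excludes no family of variables, because $\V[X_i]\le1$. In~\cite{Sko22} the extremal law is written as $B-B'$, with $B,B'$ independent Bernoulli variables of parameter $p=\frac12(1-\sqrt{1-2\sigma^2})$. This is defined for $\sigma^2\le1/2$. It then equals~\eqref{eq:law}, since $p(1-p)=\sigma^2/2$.
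\end{remark}

\begin{remark}[The fourth branch]
For $d\le2n$, and so whenever $k\le n$, formula~\eqref{eq:M} is exactly that of~\cite{Sko22}. In case~(iv) the formula printed there has $\sqrt{dv}$ in place of $n$, which cannot hold with absolute constants. Indeed, fix $n$ and $\sigma^2$, take fully independent variables, and let $d\to\infty$. Eventually case~(iv) applies and $\sqrt{dv}\to\infty$, whereas $|S-\E S|\le n$.
\end{remark}

\subsubsection{Techniques}

\paragraph{Removing One Summand}
Comparing the sum with the sum of all but one of its terms gives an inequality with the unknown norm on both sides. The summands need not be symmetric or identically distributed.

\begin{lemma}[Self-bounding of the norm]\label{lem:upper}
Let $X_1,\dots,X_n$ be independent and centered, with $|X_i|\le1$ and $\sum_i\E X_i^2\le v$. For even $d\ge2$, the norm $x=\|\sum_iX_i\|_d$ satisfies
\[
x^d\le(d-1)\,v\,(1+x)^{d-2}.
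\]
\end{lemma}

\begin{remark}[Interpretation]
Branches (i), (ii) and (iii) describe this inequality when $x$ is, roughly, above $d$, between $1$ and $d$, and below $1$.
\end{remark}

\paragraph{Splitting into Blocks}
For the lower bound we split the sum into $\ell$ blocks and keep only the event that every block sum is positive.

\begin{lemma}[Block bound]\label{lem:lower}
Let $X_1,\dots,X_n$ be independent, symmetric, bounded and integer-valued, each with variance at least $v/n$. For every integer $\ell$ with $1\le\ell\le\min(n,d/2)$,
\[
\Big\|\sum_iX_i\Big\|_d\ge\ell\,\Big(\frac{v}{4\ell}\Big)^{\ell/d}.
\]
\end{lemma}

\subsection{Related Work}

\paragraph{Other Routes}
The shortest elementary proof that we know how to assemble from the literature is a counting argument. Thorup~\cite[proof of Theorem~7]{Tho} bounds the $d$-th central moment by $\sum_{\ell\le d/2}\ell^dv^\ell/\ell!$. He treats indicators and constant $d$, but his count carries over and can replace the symmetrization and majorization steps of~\cite{Sko22}. One must still estimate the factorials and maximize over $\ell$. The matching lower bound needs a second count, with a balanced multi-index of even entries and estimates of multinomial and binomial coefficients~\cite{Sko20,Sko22}. Our proof has none of these steps. The integer $\ell$ occurs only in the lower bound, where it is enough to name one value.

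Lata{\l}a's theorem~\cite{Lat} gives the order of the moments of any independent symmetric sum. The bounds can be extracted from it, but the work then lies in that theorem. Houen and Thorup~\cite[Section~1.4.1]{HT} obtain regimes (i)--(iii), for all real orders at least $2$, for Poisson variables and for sums defined by fully random hashing. Upper bounds can also be derived from moment generating functions. Ahle~\cite{Ahle} does this for raw moments, and Suzuki~\cite{Suz} for Bernstein-type bounds under limited independence. That route needs an exponential moment estimate, a passage back to moments, and a choice of parameter, and it leaves the lower bound to a separate argument.

\paragraph{Sources of the Two Ideas}
Removing a summand is a standard device of Stein's method, whose use for concentration was developed by Chatterjee~\cite{Cha}. The closest antecedent of Lemma~\ref{lem:upper} is the work of Barbour, Ross and Wen~\cite[Theorems~2.1 and~2.2, Section~4.1]{BRW}. Their proofs contain the same starting identity, the mean value step, and an implicit inequality for the norm. Those two theorems separate the removed summand from the rest by H\"older's inequality, which brings in its $d$-th norm. We separate it using boundedness and independence. This retains the variance and keeps the inequality sharp outside the Gaussian regime.

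Applying AM--GM to independent blocks is the idea of Ahle's lower bound for raw Poisson moments~\cite[Theorem~2]{Ahle}. Lemma~\ref{lem:lower} adapts it to signed sums by taking positive parts, and uses integrality to reduce each block to its variance. The theorem itself and its extremal law are Skorski's. We neither use nor reprove his auxiliary majorization lemma.

\subsection{Applications}

Under the hypotheses of Theorem~\ref{thm:main}, Markov's inequality gives $\Pr[|S-\E S|\ge t]\le(4M/t)^d$ for all $t>0$. We also recover the binomial estimate of~\cite{Sko22}, with the same correction in case~(iv).

\begin{corollary}[Binomial moments]\label{cor:binom}
If $S\sim\mathrm{Binom}(n,p)$ with $0<p\le1/2$, and $d\ge2$ is even, then
\[
\tfrac1{16}M(n,p,d)\le\|S-np\|_d\le4M(n,p,d).
\]
\end{corollary}

\section{Preliminaries}\label{sec:prelim}

Besides the mean value theorem, AM--GM and the triangle inequality for $\|\cdot\|_d$, we use two instances of Jensen's inequality: conditional expectation does not increase $\|\cdot\|_d$, and $\E|Z|^{d-2}\le\|Z\|_d^{d-2}$.

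We also use the standard reduction to full independence. For even $d\le k$, the quantity $|S-\E S|^d$ is a polynomial of degree $d$ in the $X_i$, so each monomial involves at most $k$ of them. Its expectation is therefore unchanged when $k$-wise independent $X_i$ are replaced by independent variables with the same marginals.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:upper}}

Let $S=\sum_iX_i$ and $S_i=S-X_i$. Since $X_i$ is centered and independent of $S_i$, we have $\E[X_iS_i^{d-1}]=0$. Every point between $S_i$ and $S$ has absolute value at most $1+|S_i|$. The mean value theorem and independence thus give
\[
x^d=\sum_i\E\big[X_i(S^{d-1}-S_i^{d-1})\big]
\le(d-1)\sum_i\E X_i^2\cdot\E(1+|S_i|)^{d-2}.
\]
As $S_i=\E[S\mid S_i]$, we have $\|S_i\|_d\le x$. Hence $\E(1+|S_i|)^{d-2}\le(1+\|S_i\|_d)^{d-2}\le(1+x)^{d-2}$. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

Partition the indices into $\ell$ blocks, each of size at least $\lfloor n/\ell\rfloor\ge n/(2\ell)$. The block sums $T_1,\dots,T_\ell$ are independent, symmetric and integer-valued. Pointwise,
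\[
|T_1+\dots+T_\ell|^d\ge\ell^d\prod_{j=1}^{\ell}(T_j^+)^{d/\ell}.
\]
Indeed, this is AM--GM if all $T_j$ are positive, and otherwise the right side is zero. Since $T_j^+$ is a nonnegative integer and $d/\ell\ge2$,
\[
\E(T_j^+)^{d/\ell}\ge\E(T_j^+)^2=\tfrac12\E T_j^2\ge\frac{v}{4\ell}.
\]
By independence, $\E|T_1+\dots+T_\ell|^d\ge\ell^d\big(v/(4\ell)\big)^\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Upper Bound}
We center the $X_i$ and, by Section~\ref{sec:prelim}, take them to be independent. We may assume that $x=\|S\|_d>0$, and we put $u=d/x$. Dividing Lemma~\ref{lem:upper} by $x^{d-2}$ gives
\begin{equation}\label{eq:up}
x^2\le dv\,(1+1/x)^{d-2}\le dv\,e^{u}.
\end{equation}
\begin{itemize}
\item[(i)] Either $x\le\sqrt{dv}$, or $u<\sqrt{d/v}=e^{L/2}<e$. In the latter case~\eqref{eq:up} gives $x^2\le e^e\,dv<16\,dv$.
\item[(ii)] Substituting $x=d/u$ in~\eqref{eq:up} gives $e^L\le u^2e^u\le e^{2u}$. So $x\le2d/L$, and this holds whenever $L>0$.
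\item[(iii)] The bound just proved gives $x<2$. By Lemma~\ref{lem:upper}, $x^d\le d\,3^{d-2}v\le(3+1)^dv$.
\item[(iv)] We have $x\le n$ because $|S|\le n$.
\end{itemize}
In each case $x\le4M$.

\paragraph{Lower Bound}
Lemma~\ref{lem:lower} applies to the law~\eqref{eq:law}. Write $x=\|S\|_d$ again. For every integer $1\le\ell\le\min(n,d/2)$,
\begin{equation}\label{eq:low}
x\ge\ell\Big(\frac{v}{4\ell}\Big)^{\ell/d}\ge\ell\Big(\frac{v}{2d}\Big)^{\ell/d}\ge\frac{\ell}{\sqrt2}\,e^{-L\ell/d}.
\end{equation}
\begin{itemize}
\item[(i)] Take $\ell=d/2$. Then $x\ge\sqrt{dv}/(2\sqrt2)$.
\item[(ii)] Here $1\le d/L\le\min(n,d/2)$. Take $\ell=\lfloor d/L\rfloor\ge d/(2L)$. Then $x\ge d/(2\sqrt2\,eL)$.
\item[(iii)] Take $\ell=1$ in the first inequality of~\eqref{eq:low}. Then $x\ge(v/4)^{1/d}\ge v^{1/d}/2$.
\item[(iv)] Take $\ell=n$. Then $L\ell/d<1$, so $x\ge n/(\sqrt2\,e)$.
\end{itemize}
Since $2\sqrt2\,e<8$, in each case $x\ge M/8$. \qed

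\subsection{Proof of Corollary~\ref{cor:binom}}

The upper bound is Theorem~\ref{thm:main} with $\sigma^2=p$. For the lower bound, let $S'$ be an independent copy of $S$. Then $S-S'$ is a sum of $n$ independent symmetric variables with values in $\{-1,0,1\}$ and variance $2p(1-p)\ge p$. By Lemma~\ref{lem:lower}, inequality~\eqref{eq:low} holds for $x=\|S-S'\|_d$ and $v=np$. The same choices of $\ell$ give $M(n,p,d)/8\le\|S-S'\|_d\le2\|S-np\|_d$. \qed

\section{Conclusion}

For even $d\le k$, the sharp moment bounds for sums of bounded $k$-wise independent variables follow from two elementary inequalities, one obtained by removing a summand and one by splitting the sum into blocks. Each regime then takes a line or two, and the upper and lower bounds differ by a factor of $32$.

\end{document}
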